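# An Efficient Approximation Scheme for Least-Squares Additive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Additive clustering describes the similarities between $n$ objects by $m$ weighted, overlapping clusters. Sequential algorithms choose the clusters one at a time and may miss the best fit even when that fit is perfect. We give a deterministic algorithm which, for any rational similarity matrix and any $0<\varepsilon\le 1/2$, finds $m$ clusters and weights whose sum of squared errors is at most $1+\varepsilon$ times the minimum. It runs in time $(m/\varepsilon)^{O(m^2/\varepsilon^2)}$ times a fixed polynomial in the input size. The weights may be positive or unrestricted in sign, with or without an additive constant. No sign constraint is put on the residuals. Under the Exponential Time Hypothesis, the exponent $1/\varepsilon^2$ cannot be replaced by a smaller power of $1/\varepsilon$, even for one cluster. Under the same hypothesis, for weights unrestricted in sign, the exponent $m^2$ is optimal up to logarithmic factors, whatever the approximation ratio.

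**Keywords:** additive clustering, approximation scheme, dynamic programming.

**Résumé**

Nous donnons un algorithme déterministe qui ajuste un modèle additif à $m$ classes empiétantes à toute matrice rationnelle de similarités, sans contrainte de signe sur les résidus. L'erreur quadratique vaut au plus $1+\varepsilon$ fois le minimum, et le temps de calcul est $(m/\varepsilon)^{O(m^2/\varepsilon^2)}$ fois un polynôme. Sous l'hypothèse du temps exponentiel, l'exposant $1/\varepsilon^2$ est essentiellement optimal, de même que l'exposant $m^2$ lorsque les poids sont de signe quelconque.

**Mots clés:** classification additive, schéma d'approximation, programmation dynamique.

## 1 Introduction

In the additive clustering model of Shepard and Arabie [24] and Mirkin [21], two objects are similar to the extent that they share features. Each feature defines a cluster and carries a weight. The reconstructed similarities are

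$$\hat s_{ij}=\sum_{k=1}^m w_kp_{ik}p_{jk}+c\qquad(i\ne j),\tag{1}$$

where $p_{ik}\in\{0,1\}$ tells whether object $i$ lies in cluster $k$. Given a symmetric matrix $S$, the *$m$-cluster problem* is to minimize $\sum_{i\neq j}(s_{ij}-\hat s_{ij})^2$. It has four standard variants: the weights are positive (that is, $w_k\ge0$) or unrestricted in sign, and the constant $c$ is present or absent.

The usual fitting methods are heuristics. Arabie and Carroll [1] work with a penalized relaxation, Kiers [17] updates one cluster at a time, and Mirkin [21] extracts successive clusters from a residual matrix. Hansen, Jaumard and Meyer [14] solve each of Mirkin's steps exactly by quadratic $0-1$ programming. They prove that the residual tends to zero when the number of clusters may grow without limit.

Their experiments also show what exact steps cannot achieve. On ten noise-free instances with 40 objects and 8 clusters, their algorithm found the clusters only twice. They attribute this to greediness: the best single cluster need not belong to the best family. The question left is whether the $m$-cluster problem itself can be solved to within a guaranteed factor. To our knowledge, no such guarantee was known for general data.

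Guarantees do exist for neighboring problems.

- For data that fit the model exactly with positive weights, Cooley et al. [4], extending Feldmann, Issac and Rai [9], find a representation in time $2^{O(m^2)}$ times a polynomial. They leave the optimization version for future work.
- Kueng and Tropp [19] decompose noise-free matrices in polynomial time under an independence condition, and leave the noisy case open.
- Approximation schemes are known for disjoint clusters and binary data [12], and for approximating a binary matrix by a product of two independent binary factors [2, 10]. Velingker et al. [25] give singly exponential running times for problems of the latter kind.

The factorization schemes optimize the rows of one factor separately, once enough of the other factor has been guessed. In (1) the same factor stands on both sides, the weights are unknown real numbers, and the diagonal is missing.

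In this paper we give an approximation scheme for the $m$-cluster problem, with nearly matching conditional lower bounds in each parameter separately. The main observation concerns data of low rank. For such data, a partial solution affects the final error only through two small positive semidefinite matrices, and it does so monotonically, *for all weights at once*. Partial solutions can therefore be compared and discarded before any weight is known. General data are brought to this case by an iteration on the residual matrix.

Several tools are classical. The treatment of the residual is a variant of the decomposition of Frieze and Kannan [11]. Discarding nearly dominated states goes back to Ibarra and Kim [15]. Sums of rank-one matrices in fixed dimension $d$ have been approximated by Brown, Laddha and Singh [3], in time $n^{O(d\log d/\varepsilon^2)}$. Del Pia and Zhou [6] use rounded Gram matrices as dynamic programming states for sparse principal components. Our count of states uses the volume sampling inequality of Dereziński and Warmuth [7].

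Section 2 presents the algorithm. Sections 3 and 4 solve the two subproblems that arise in one iteration. Section 5 proves the approximation guarantee (Theorem 1), and Section 6 proves the lower bounds (Theorems 2 and 3). An auxiliary reduction is given in the Appendix. The results concern worst-case complexity, and we report no computational experiments.

## 2 The refitting approach

For square matrices, let $\langle A,B\rangle=\sum_{i\ne j}a_{ij}b_{ij}$ and $\|A\|^2=\langle A,A\rangle$. Let $\mathrm{off}(A)$ be $A$ with its diagonal set to zero, and $\rho(A)$ its spectral radius. We write $|x|$ for the Euclidean norm, $e$ for the vector of ones, and $A\preceq B$ when $B-A$ is positive semidefinite.

Put $q=m+1$. A *membership matrix* $P$ is an $n\times q$ binary matrix whose last column is $e$. The constant $c$ is the last weight $w_q$, and $W=\mathrm{diag}(w)$. Empty and repeated clusters are allowed. The problem is

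$$\Phi^*=\min\ \Phi(P,w)=\|S-PWP^t\|^2\qquad\text{s.t. } P\text{ is a membership matrix},\ w\in\Omega,\tag{2}$$

where $\Omega\subseteq\mathbb R^q$ is any nonempty rational polyhedron. This covers the four standard variants, as well as bounded or prescribed weights. For fixed $P$, problem (2) is a convex quadratic program, which can be solved exactly in polynomial time [18].

We may assume that $n\ge4$ and that $1/\varepsilon\geq 2$ is an integer. Set

$$h=\lceil\log_2n\rceil,\qquad \gamma=\frac{\varepsilon}{240\lceil\sqrt q\,\rceil},\qquad \delta=\frac{\varepsilon}{32},\qquad \tau=\frac{\delta}{4h}.$$

The algorithm is given in Table 1. Like the sequential algorithms, it starts each iteration from the residual matrix. It uses that matrix to build a simplified version $L$ of the data, and then chooses all $m$ clusters anew.

> $P\leftarrow$ the matrix of $m$ empty clusters; $w\leftarrow$ optimal weights for $P$
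>
> **Repeat**
>
> 1. $\Phi_0\leftarrow\Phi(P,w)$. **If** $\Phi_0=0$ **Then Return** $P,w$.
> 2. From $R=\mathrm{off}(S-PWP^t)$, compute the reduced matrix $L$ (Section 3).
> 3. Compute the list $\mathcal L$ of membership matrices for $L$ (Section 4).
> 4. For each member of $\mathcal L$, compute optimal weights for $S$. Let $(P,w)$ be the best pair so obtained.
>
> **Until** $\Phi(P,w)\ge\Phi_0/2$
>
> **Return** $P,w$

Table 1: Refitting algorithm for the $m$-cluster problem

## 3 The residual reduction problem

### 3.1 Mathematical properties

A matrix of small spectral radius is nearly orthogonal to every matrix of low rank. This remains true for our norm, although it ignores the diagonal.

**Proposition 1** *Let $T$ and $D$ be symmetric, with $D$ of rank at most $k$. Then*

$$|\langle T,D\rangle|\le2\sqrt k\,\rho(T)\,\|D\|.$$

**Proof:**
Choose a subset $J$ of the objects uniformly at random. Let $T'$ and $D'$ be the submatrices with rows in $J$ and columns outside $J$. Each off-diagonal position is retained with probability $1/4$. Hence $\langle T,D\rangle=4\,\mathbb E\,\mathrm{tr}(T'^tD')$ and $\mathbb E\|D'\|_F^2=\|D\|^2/4$, where $\|\cdot\|_F$ is the Frobenius norm.

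The singular values of $T'$ are at most $\rho(T)$, and $D'$ has rank at most $k$. Thus $|\mathrm{tr}(T'^tD')|\le\rho(T)\sqrt k\,\|D'\|_F$. The result follows by taking expectations. ■

### 3.2 Solution

Let $\mathcal G=\{0\}\cup\{\pm2^{-j}:0\le j\le h\}$.

**Proposition 2** *Let $R\ne0$ be a rational symmetric matrix with zero diagonal. In time polynomial in its size and in $1/\gamma$, one can find $r\le100/\gamma^2$ vectors $u^k\in\mathcal G^n$ and rationals $\lambda_k$ such that $T=\mathrm{off}\big(R-\sum_{k}\lambda_ku^k(u^k)^t\big)$ satisfies*

$$\|T\|\le\|R\|,\qquad\rho(T)\le\gamma\|R\|.$$

**Proof:**
Fix a rational $\eta$ between $\gamma\|R\|/2$ and $\gamma\|R\|$, and start from $T=R$. Symmetric Gaussian elimination on $\eta I+T$ and $\eta I-T$ (see [13]) either shows that $\rho(T)\le\eta$, or gives a rational $x$ with $|x^tTx|>\eta|x|^2$. In the first case we stop. In the second, we scale $x$ so that $1/2\le|x|\le1$.

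Each $x_i$ lies between two consecutive elements of $\mathcal G$, both of absolute value at most $\max\{2|x_i|,1/n\}$. Since $T$ has zero diagonal, $x^tTx$ is affine in each coordinate. We can therefore move the coordinates, one after another, to one of these two elements without decreasing $|x^tTx|$. The resulting $u\in\mathcal G^n$ satisfies $|u|^2\le4|x|^2+1/n\le5|x|^2$. Hence $|u^tTu|>\eta|u|^2/5$.

Replace $T$ by $\mathrm{off}(T-\lambda uu^t)$, where $\lambda=u^tTu/|u|^4$. As $\|uu^t\|^2\le|u|^4$, the value $\|T\|^2$ decreases by at least $(u^tTu)^2/|u|^4\ge\eta^2/25$. This happens at most $100/\gamma^2$ times. Each step adds $O(h)$ bits to a common denominator of $T$. ■

Apply Proposition 2 to the residual of the current solution $(P,w)$. The *reduced matrix* is

$$L=PWP^t+\sum_{k=1}^r\lambda_ku^k(u^k)^t=V\Lambda V^t,\qquad V=[P,u^1,\dots,u^r],\tag{3}$$

with $\Lambda$ diagonal. Then $\mathrm{off}(S-L)=T$. The matrix $V$ has $d=q+r=O(m/\varepsilon^2)$ columns and at most $K=2^m(2h+3)^r$ distinct rows.

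## 4 The reduced $m$-cluster problem

In this section $V$, $\Lambda$ and $L$ are fixed, and $v_i$ denotes row $i$ of $V$. We construct a short list containing a nearly best membership matrix for $L$, whatever the weights.

### 4.1 Mathematical properties

An *assignment* of a set $O$ of objects is a matrix $P$ with one row $z_i\in\{0,1\}^m\times\{1\}$ for each $i\in O$. Define the column vectors

$$y_i=(z_i,v_i)\in\mathbb R^{q+d},\qquad g_{ij}=(z_{i1}z_{j1},\dots,z_{iq}z_{jq},L_{ij})\in\mathbb R^{q+1},$$

and the matrices

$$\Gamma(P)=\sum_{i\in O}y_iy_i^t,\qquad \Xi(P)=\sum_{i,j\in O,\ i\ne j}g_{ij}g_{ij}^t.$$

For $\xi=(w,s)\in\mathbb R^{q+1}$, let $\Theta$ be the block diagonal matrix with blocks $W$ and $s\Lambda$. Then $\xi^tg_{ij}=y_i^t\Theta y_j$, so that

$$\xi^t\,\Xi(P)\,\xi=\sum_{i,j\in O,\ i\ne j}(y_i^t\Theta y_j)^2.\tag{4}$$

When $O$ contains all objects and $s=-1$, this equals $\|L-PWP^t\|^2$.

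For two assignments of $O$, we say that $P'$ *$\alpha$-dominates* $P$ if

$$\Gamma(P')\preceq\alpha\,\Gamma(P)\qquad\text{and}\qquad\Xi(P')\preceq\alpha^2\,\Xi(P).$$

Along a chain of dominations, the factors $\alpha$ multiply.

**Proposition 3** *Let $O_1,O_2$ be disjoint. If $P_k'$ $\alpha$-dominates $P_k$ on $O_k$ for $k=1,2$, then $P_1'\cup P_2'$ $\alpha$-dominates $P_1\cup P_2$.*

**Proof:**
The matrix $\Gamma$ is additive. By (4),

$$\xi^t\Xi(P_1\cup P_2)\xi=\xi^t\Xi(P_1)\xi+\xi^t\Xi(P_2)\xi+2\,\mathrm{tr}\big(\Theta\Gamma(P_1)\Theta\Gamma(P_2)\big).$$

If $B\succeq0$, then $\Theta B\Theta\succeq0$, whatever the signs in $\Theta$. Hence $\mathrm{tr}(\Theta A\Theta B)$ is nondecreasing in each of $A,B\succeq0$. Passing to $P_1',P_2'$ therefore multiplies each of the three terms by at most $\alpha^2$. ■

### 4.2 Solution

The list is built by the procedure of Table 2. Domination is tested exactly by Gaussian elimination.

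> **Procedure** List($O$)
>
> 1. **If** $O$ has one object **Then Return** its $2^m$ assignments.
> 2. Split $O$ into $O_1,O_2$, with sizes differing by at most 1. Set $\mathcal L\leftarrow\emptyset$.
> 3. Compute $\mathcal L_1\leftarrow$ List($O_1$) and $\mathcal L_2\leftarrow$ List($O_2$).
> 4. **For all** $P_1\in\mathcal L_1$, $P_2\in\mathcal L_2$: add $P_1\cup P_2$ to $\mathcal L$, unless a member of $\mathcal L$ already $(1+\tau)$-dominates it.
> 5. **Return** $\mathcal L$.

Table 2: Procedure for the reduced $m$-cluster problem

**Proposition 4** *For every membership matrix $P$, the list for the set of all objects contains a matrix $P'$ such that*

$$\|L-P'WP'^t\|^2\le(1+\delta)\,\|L-PWP^t\|^2\qquad\text{for all }w\in\mathbb R^q.$$

**Proof:**
By Proposition 3 and induction on $k$, if $|O|\le2^k$ then every assignment of $O$ is $(1+\tau)^k$-dominated by a member of List($O$). Take $k=h$ and use (4), noting that $(1+\tau)^{2h}\le\exp(\delta/2)\le1+\delta$. ■

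### 4.3 Size of the lists

The matrices $\Gamma$ and $\Xi$ can be singular or arbitrarily ill-conditioned. We first locate such matrices up to a factor depending only on their order, and then refine.

**Proposition 5** *Let $\mathcal A$ be a set of at most $N$ vectors of $\mathbb R^p$, and let $H\ge1$. There is a set of at most $(2N\log_2(4NH))^p$ positive semidefinite matrices with the following property. Every $G=\sum_{a\in\mathcal A}x_aaa^t$ with integers $0\le x_a\le H$ satisfies*

$$G_0/p\preceq G\preceq4p^2G_0$$

*for some $G_0$ in this set.*

**Proof:**
Take all sums of at most $p$ terms $\sigma aa^t$, where $a\in\mathcal A$ and $\sigma$ is a power of 2 in $[1,2NH]$. Their number is within the stated bound. If $G=0$, the empty sum will do.

Otherwise, let $G^+$ be the pseudo-inverse, and put $\ell_a=a^tG^+a$ whenever $x_a\ge1$. Then

$$aa^t\preceq\ell_aG,\qquad x_a\ell_a\le1,\qquad\sum_ax_a\ell_a\le p.$$

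Call $a$ *heavy* if $x_a\ell_a\ge1/(2N)$. The other vectors contribute at most $G/2$. So the heavy ones contribute at least $G/2$, and they span the range of $G$. For heavy $a$ we have $1\le1/\ell_a\le2NH$. Let $\sigma_a$ be the largest power of 2 not exceeding $1/\ell_a$.

Among the vectors $\sqrt{\sigma_a}\,a$ with $a$ heavy, choose a basis $f_1,\dots,f_k$ of the range with maximum volume. Let $G_0=\sum_jf_jf_j^t$. Each term is $\preceq G$, so $G_0\preceq pG$.

By Cramer's rule, every $\sqrt{\sigma_a}\,a$ has coordinates in $[-1,1]$ in this basis. The Cauchy–Schwarz inequality then gives $\sigma_aaa^t\preceq pG_0$. Therefore

$$G\preceq2\sum_{a\text{ heavy}}\frac{x_a}{\sigma_a}\,pG_0\preceq4p\sum_ax_a\ell_a\,G_0\preceq4p^2G_0.\qquad■$$

**Proposition 6** *Let $G_0\succeq0$ and $a,b>0$. Consider a finite family of symmetric matrices $G$ with $G_0/a\preceq G\preceq bG_0$, lying in an affine space of dimension $f$. It can be split into at most $(1+4ab/\tau)^f$ groups such that $G'\preceq(1+\tau)G$ for any $G,G'$ in the same group.*

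**Proof:**
Restrict to the range of $G_0$, and use the norm $\rho(G_0^{-1/2}\,\cdot\,G_0^{-1/2})$. The family has diameter at most $b$. Take a maximal subfamily with mutual distances greater than $\tau/(2a)$. Comparing volumes of balls in the affine hull of the family shows that this subfamily has at most $(1+4ab/\tau)^f$ members.

Group the matrices according to a nearest member. Each group has diameter at most $\tau/a$. Within a group, $G'\preceq G+(\tau/a)G_0\preceq(1+\tau)G$. ■

**Proposition 7** *Every list built by the procedure of Table 2 has at most $M=(mh/\varepsilon)^{O(m^2/\varepsilon^2)}$ members.*

**Proof:**
This is clear for a single object. Otherwise let $\mathcal F$ = List($O$). No two members of $\mathcal F$ $(1+\tau)$-dominate each other. We pass to subfamilies a bounded number of times, each time dividing $|\mathcal F|$ by a factor of at most

$$\exp\big(O(qd\log(dh/\varepsilon))\big).\tag{5}$$

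In the last subfamily any two members will $(1+\tau)$-dominate each other, so it has only one member. Since $d=O(m/\varepsilon^2)$, this proves the claim.

Put $N=2^mK$, so that $\log N=O(d\log h)$. Over all assignments, the vectors $y_i$ take at most $N$ values.

*(a) The matrices $\Xi$.* The vector $g_{ij}$ is determined by $y_i$ and $y_j$, and so takes at most $N^2$ values. Apply Proposition 5 with $p=q+1$ and $H=n^2$, and then Proposition 6 with $f\le(q+1)^2$. Keeping the largest group each time, we may assume that $\Xi(P')\preceq(1+\tau)\Xi(P)$ throughout $\mathcal F$.

*(b) A common regression.* Let the $d'\le d$ columns of $U$ be an orthonormal basis of the column space of $V$ restricted to $O$. The rows of $U$ are linear functions of the $v_i$, so they take at most $K$ values. The relation $\Gamma(P')\preceq\alpha\Gamma(P)$ is equivalent to

$$|P'x+Uy|^2\le\alpha\,|Px+Uy|^2\qquad\text{for all }x,y.\tag{6}$$

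This condition is unchanged if the same matrix $UC$ is subtracted from $P$ and from $P'$.

Fix $P$, and let $\Sigma=P^t(I-UU^t)P$, so that $x^t\Sigma x=\min_y|Px+Uy|^2$. Draw a set $J\subseteq O$ of $d'$ objects with probability $(\det U_J)^2$, where the subscript selects rows. These probabilities sum to 1 by the Cauchy–Binet formula. Let

$$Q=P-UU_J^{-1}P_J.$$

We recall the argument of [7]. The vector $Qx$ vanishes on $J$. For $i\notin J$, the minor of $[U,Px]$ on the rows $J\cup\{i\}$ equals $\pm(\det U_J)(Qx)_i$. Each set of $d'+1$ rows arises in this way at most $d'+1$ times. A second use of the Cauchy–Binet formula gives

$$\mathbb E\,|Qx|^2\le(d'+1)\det\big([U,Px]^t[U,Px]\big)=(d'+1)\,x^t\Sigma x.$$

Thus $Q$ always vanishes on the kernel of $\Sigma$, and $\mathbb E\,\mathrm{tr}(\Sigma^+Q^tQ)\le q(d+1)$. By Markov's inequality, with probability at least $1/2$,

$$Q^tQ\preceq\kappa\,\Sigma,\qquad\kappa=2q(d+1).\tag{7}$$

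The distribution of $J$ does not depend on $P$. Hence one set $J$ satisfies (7) for at least half of $\mathcal F$. Keep those members, and among them keep the ones with the most frequent value of $P_J$. This divides $|\mathcal F|$ by at most $2^{qd+1}$. Now $C=U_J^{-1}P_J$ is common to all of $\mathcal F$, and each $P$ may be replaced by $Q=P-UC$ in (6).

*(c) The matrices $\Gamma$.* The rows of the matrices $Q$ take at most $N$ values in all. By Proposition 5 with $p=q$ and $H=n$, we may assume that $G_0/q\preceq Q^tQ\preceq4q^2G_0$ for one matrix $G_0$.

Let $z=Qx+Uy$. By (7),

$$|Qx|^2\le\kappa\,x^t\Sigma x\le\kappa|z|^2,\qquad |y|^2=|z-Qx|^2\le2(1+\kappa)|z|^2.$$

Also $|z|^2\le2|Qx|^2+2|y|^2$. It follows that

$$\frac{x^tG_0x+|y|^2}{4q\kappa}\le|z|^2\le8q^2\big(x^tG_0x+|y|^2\big).$$

The matrices $[Q,U]^t[Q,U]$ are therefore within factors $4q\kappa$ and $8q^2$ of one block diagonal matrix. They all have the lower right block $I$, so they lie in an affine space of dimension at most $q(q+d)$. By Proposition 6, after one more loss of the form (5), inequality (6) holds with $\alpha=1+\tau$ for any two remaining members. ■

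## 5 Convergence

**Proposition 8** *An iteration of Table 1 that starts from the value $\Phi_0>0$ ends with a value*

$$\Phi_1\le\Phi^*+\frac\varepsilon4\,\Phi_0.$$

**Proof:**
Let $(P^*,w^*)$ solve (2), and put $\hat S^*=P^*W^*(P^*)^t$. By Proposition 2, the matrix $T=\mathrm{off}(S-L)$ satisfies $\|T\|\le\sqrt{\Phi_0}$ and $\rho(T)\le\gamma\sqrt{\Phi_0}$. Hence

$$\|L-\hat S^*\|\le\|T\|+\sqrt{\Phi^*}\le2\sqrt{\Phi_0}.$$

Let $P'$ be the member of $\mathcal L$ that Proposition 4 provides for $P^*$. Put $\hat S'=P'W^*P'^t$. Then

$$\|L-\hat S'\|^2-\|L-\hat S^*\|^2\le4\delta\Phi_0,\qquad\|\hat S'-\hat S^*\|\le5\sqrt{\Phi_0}.$$

The matrix $\hat S'-\hat S^*$ has rank at most $2q$. Expanding the squares and using Proposition 1, we obtain

$$\begin{aligned}\|S-\hat S'\|^2-\Phi^*&=\|L-\hat S'\|^2-\|L-\hat S^*\|^2-2\langle T,\hat S'-\hat S^*\rangle\\&\le\big(4\delta+20\sqrt{2q}\,\gamma\big)\Phi_0\le\frac\varepsilon4\Phi_0.\end{aligned}$$

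Step 4 optimizes the weights for $P'$, and $w^*$ is feasible. Hence $\Phi_1\le\|S-\hat S'\|^2$. ■

**Theorem 1** *Let $S$ be a rational symmetric matrix, $\Omega$ a nonempty rational polyhedron, $m\ge1$ and $0<\varepsilon\le1/2$. The algorithm of Table 1 returns a feasible solution of (2) with*

$$\Phi(P,w)\le(1+\varepsilon)\,\Phi^*.$$

*It is deterministic and runs in time $(m/\varepsilon)^{O(m^2/\varepsilon^2)}\,\ell^{O(1)}$, where $\ell$ is the encoding length of $S$ and $\Omega$.*

**Proof:**
If the algorithm stops in Step 1, the value is zero. Otherwise $\Phi_0\le2\Phi_1$ in the last iteration, and Proposition 8 gives $\Phi_1\le\Phi^*+\varepsilon\Phi_1/2$. Thus $\Phi_1\le(1+\varepsilon)\Phi^*$.

Every current pair $(P,w)$ comes from a convex quadratic program defined by $S$, $\Omega$ and a binary matrix. The encoding lengths of $w$ and $\Phi(P,w)$ are therefore bounded by one polynomial in $\ell$ and $m$, at all iterations. In particular, every nonzero value lies between $2^{-\mathrm{poly}(\ell,m)}$ and $2^{\mathrm{poly}(\ell,m)}$. All iterations but the last halve the value, so there are polynomially many.

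An iteration builds fewer than $2n$ lists, each with at most $M^3$ domination tests, and solves at most $M$ quadratic programs. By Proposition 7, $M^3\le(mh/\varepsilon)^k$ with $k=O(m^2/\varepsilon^2)$. The inequality $x\le2^x$, applied to $x=h/k$, gives $h^k\le k^k2^h\le2nk^k$. Hence $M^3\le(m/\varepsilon)^{O(m^2/\varepsilon^2)}\,n$. ■

In particular, if $S$ has an exact representation with $m$ clusters, one is found in time $2^{O(m^2\log(2m))}\ell^{O(1)}$. This holds for weights of either sign.

One of the four algorithms of [14] also keeps the residual matrix nonnegative. Theorem 1 does not cover that constraint, and it cannot be extended to it unless P = NP, even for $m=1$. Indeed, let $S$ be the adjacency matrix of the complement of a graph of bounded degree. A cluster of positive weight must then be a stable set of the graph. The optimum is $\|S\|^2-s(s-1)$, where $s$ is the stability number, which is at least a constant times $n$. An approximation scheme would thus yield one for stable sets in graphs of bounded degree, contrary to [8, 22].

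## 6 Lower bounds

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [16].

### 6.1 Dependence on the accuracy

**Theorem 2** *Assume ETH, and let $\eta>0$. In none of the four standard variants can the 1-cluster problem be approximated within a factor $1+\varepsilon$ in time $2^{O(1/\varepsilon^{2-\eta})}\ell^{O(1)}$.*

**Proof:**
We use Dinur's quasi-linear PCP theorem [8], followed by the linear-size reductions to Max-Cut and the degree reduction of [22]. They give constants $\Delta,\beta>0$ and a polynomial-time reduction with the following property. A formula with $\nu$ clauses is mapped to a loopless multigraph with $N\le\nu(\log\nu)^{O(1)}$ vertices and degrees at most $\Delta$, such that an estimate of its maximum cut within $\beta N$ decides satisfiability. Adding isolated vertices, we may assume that $N$ is a square.

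Let $C$ be minus the adjacency matrix, and let $\omega=\max\{\sigma^tC\sigma:\sigma\in\{\pm1\}^N\}$. Then $\omega$ is four times the maximum cut minus twice the number of edges, and $0\le\omega\le\Delta N$. Since $C$ has zero diagonal, the maximum over $[-1,1]^N$ is also $\omega$.

Take a set $A$ containing two objects $i^+,i^-$ for each vertex $i$, and a set $B$ of $N$ further objects. Similarities are $-1$ within $A$, and $3$ for all other pairs. Then add $\sqrt N\,C_{ij}$ to the pairs $(i^+,j^+)$ and $(i^-,j^-)$, and subtract it from the pairs $(i^+,j^-)$ and $(i^-,j^+)$. Both $\|S\|^2$ and $\sum_{i\ne j}|s_{ij}|$ are $O(N^2)$.

Suppose first that there is no constant. Let a cluster $p$ have $a$ objects in $A$ and $b$ in $B$, with $s=a+b\ge2$. With its best real weight, it lowers the error by $g(p)^2$, where $g(p)=\langle S,pp^t\rangle/\sqrt{s(s-1)}$. That weight has the sign of $g(p)$. With $\sigma_i=p_{i^+}-p_{i^-}$, we have

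$$\langle S,pp^t\rangle=4bs-(a-b)^2+a-3b+\sqrt N\,\sigma^tC\sigma,\qquad|\sigma^tC\sigma|\le\Delta s.$$

Consequently

$$g(p)=4b-\frac{(a-b)^2}{s}+\frac{\sqrt N}{s}\,\sigma^tC\sigma+O\Big(1+\frac{\sqrt N}{s}\Big).\tag{8}$$

Taking all of $B$ and an optimal $\sigma$ gives $g=4N+\omega/(2\sqrt N)+O(1)$. On the other hand, $4bs-(a-b)^2\ge-a^2$, so always $g\ge-2N-O(\sqrt N)$. For large $N$, a cluster maximizing $|g|$ therefore has $g>0$.

By (8), such a cluster has $b=N-O(\sqrt N)$ and $|a-b|=O(N^{3/4})$. Thus $s=2N+O(N^{3/4})$, and (8) gives $g\le4N+\omega/(2\sqrt N)+O(N^{1/4})$. With or without the sign constraint, we obtain

$$\Phi^*=\|S\|^2-16N^2-4\sqrt N\,\omega+O(N^{5/4}).\tag{9}$$

To treat the constant, add objects with zero similarities until $n=N^4$. Putting them into a cluster only lowers $|g|$, so (9) is unaffected. For a cluster of size $s$, let $\pi=s(s-1)/(n(n-1))$ and $X=pp^t-\pi ee^t$. This matrix is orthogonal to $ee^t$. With free $w$ and $c$, the error is lowered by

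$$\frac{\langle S,ee^t\rangle^2}{n(n-1)}+\frac{\langle S,X\rangle^2}{s(s-1)(1-\pi)},$$

where the second term is omitted if $s\le1$ or $s=n$. The first term is $O(1)$.

- If $N^2\le s<n$, the second denominator is at least $\frac12\min\{s(s-1),2(n-1)\}$. The second term is then $O(1)$.
- If $2\le s<N^2$, then $\pi=O(N^{-4})$. The second term is then $g(p)^2+O(1)$.

So (9) holds with free $w$ and $c$. The remaining variant has its optimum between two for which (9) holds.

A $(1+\varepsilon)$-approximate solution now determines $\omega$ within $O(\varepsilon N^{3/2}+N^{3/4})$. Taking $\varepsilon$ to be a small constant times $N^{-1/2}$ decides satisfiability. The assumed running time would be $2^{O(N^{1-\eta/2})}\nu^{O(1)}=2^{o(\nu)}$. ■

### 6.2 Dependence on the number of clusters

We use an auxiliary problem. A *window* is a set $\{a,a+1\}$ with $a$ an integer. An instance of the *window problem* consists of:

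- two disjoint finite sets $X$ and $Y$;
- families $\mathcal C_X$ and $\mathcal C_Y$ of subsets of $X$ and $Y$, containing all singletons, with repetitions allowed;
- a window for each pair $(F,y)\in\mathcal C_X\times Y$ and each pair $(x,F)\in X\times\mathcal C_Y$.

The question is whether some real $X\times Y$ matrix $Z$ has every sum $\sum_{x\in F}Z_{xy}$ and $\sum_{y\in F}Z_{xy}$ in the corresponding window. The following result is proved in the Appendix.

**Proposition 9** *A 3-CNF formula with $\nu$ clauses can be transformed in polynomial time into an equivalent window problem with $|X|+|Y|=O(\sqrt\nu\log\nu)$.*

**Theorem 3** *Assume ETH, and let the weights be unrestricted in sign, with or without an additive constant. Then no algorithm decides whether $\Phi^*=0$ in time $2^{o(m^2/\log^2m)}\ell^{O(1)}$. Hence no algorithm with this running time achieves any finite approximation ratio.*

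**Proof:**
Take a window problem, and put $k=|X|+|Y|$ and $m=2k$. We define integer matrices $A$ and $B$ with columns indexed by $X\cup Y$. Each object has a row $\alpha$ in $A$ and a row $\beta$ in $B$.

- For $F\in\mathcal C_X$, the row $\beta$ is the indicator of $F$. The row $\alpha$ is zero on $X$, and $\alpha_y=-a$ if $(F,y)$ has window $\{a,a+1\}$.
- For $F\in\mathcal C_Y$, the row $\beta$ is the indicator of $F$. The row $\alpha$ is zero on $Y$, and $\alpha_x=a+1$ if $(x,F)$ has window $\{a,a+1\}$.
- There are $k+2$ *anchors*, with $\beta=0$. Their rows $\alpha$ are the unit vectors $e_l$, the vector $e$ and the vector $0$.

The anchors and singletons give $[A,B]$ full column rank $2k$. Hence the matrix

$$S_0=AB^t+BA^t+BB^t=[A,B]\begin{pmatrix}0&I\\I&I\end{pmatrix}[A,B]^t$$

has rank $2k$. Make three copies of every object, and let $S$ consist of $3\times3$ blocks equal to $S_0$. We show that $\Phi^*=0$ if and only if the window problem has a solution. The theorem then follows from Proposition 9.

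Let $Z$ be a solution, and put

$$C=\begin{pmatrix}0&Z\\-Z^t&0\end{pmatrix},\qquad A'=A+BC.$$

The window conditions say that $A'$ is binary. Its support is disjoint from that of $B$, so $A'+B$ is binary too. Since $C+C^t=0$,

$$S_0=(A'+B)(A'+B)^t-A'A'^t.$$

This is a representation with $2k$ clusters of weights $\pm1$, and it extends to the three copies.

Conversely, suppose that $\Phi^*=0$. Let $P_1,P_2,P_3$ be the memberships of the three copies in the $m$ clusters, and $W$ the diagonal matrix of the $m$ weights. Then $S_0-c\,ee^t=P_aWP_b^t$ for $a\ne b$, diagonal entries included.

The matrix $S_0$ has a zero row and a zero column. If $c\ne0$, then $S_0-c\,ee^t$ has rank $2k+1>m$, which is impossible. So $c=0$. As $S_0$ has rank $m$, all weights are nonzero and each $P_a$ has full column rank. The equality $P_1WP_2^t=P_1WP_3^t$ gives $P_2=P_3$, whence $S_0=P_2WP_2^t$.

The matrices $P_2$ and $[A,B]$ thus have the same column space. Write column $j$ of $P_2$ as $A\lambda^j+B\mu^j$. By full column rank,

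$$\sum_jw_j\lambda^j(\lambda^j)^t=0,\qquad\sum_jw_j\mu^j(\lambda^j)^t=I,\qquad\sum_jw_j\mu^j(\mu^j)^t=I.\tag{10}$$

The anchor rows force each $\lambda^j$ to be zero or a unit vector. Over the columns with $\lambda^j=e_l$, the first two equations give $\sum w_j=0$ and $\sum w_j\mu^j=e_l$. There are therefore at least two such columns for each $l$, and since $m=2k$ there are exactly two.

Their weights are $\theta$ and $-\theta$ for some $\theta>0$, and they differ by $Be_l/\theta$. Both columns are binary, and $Be_l$ is binary and nonzero. Hence $\theta=1$.

Let column $l$ of $C$ be the vector $\mu^j$ of the one with weight $-1$. Then $A+BC$ is binary. The last equation of (10) reads $(C+I)(C+I)^t-CC^t=I$, that is, $C+C^t=0$. The $X\times Y$ block of $C$ therefore solves the window problem. ■

Two questions remain open. We do not know whether Theorem 3 holds for positive weights. Nor do we know whether the product $m^2/\varepsilon^2$ is necessary when both parameters grow together.

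## References

[1] Arabie, P., & Carroll, J. D. MAPCLUS: A Mathematical Programming Approach to Fitting the ADCLUS Model. *Psychometrika*, 1980, *45*, 211–235.

[2] Ban, F., Bhattiprolu, V., Bringmann, K., Kolev, P., Lee, E., & Woodruff, D. P. A PTAS for $\ell_p$-Low Rank Approximation. *Proc. SODA*, 2019.

[3] Brown, A., Laddha, A., & Singh, M. Maximizing the Minimum Eigenvalue in Constant Dimension. arXiv:2401.14317, 2024.

[4] Cooley, M., Greene, C. S., Issac, D., Pividori, M., & Sullivan, B. D. Parameterized Algorithms for Identifying Gene Co-expression Modules via Weighted Clique Decomposition. arXiv:2106.00657, 2021.

[5] Cygan, M., Fomin, F. V., Golovnev, A., Kulikov, A. S., Mihajlin, I., Pachocki, J., & Socała, A. Tight Lower Bounds on Graph Embedding Problems. *Journal of the ACM*, 2017, *64*.

[6] Del Pia, A., & Zhou, D. Sparse PCA with Overlapping Supports: NP-Hardness and an FPTAS. arXiv:2611.15810, 2026.

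[7] Dereziński, M., & Warmuth, M. K. Unbiased Estimates for Linear Regression via Volume Sampling. *Advances in Neural Information Processing Systems 30*, 2017.

[8] Dinur, I. The PCP Theorem by Gap Amplification. *Journal of the ACM*, 2007, *54*.

[9] Feldmann, A. E., Issac, D., & Rai, A. Fixed-Parameter Tractability of the Weighted Edge Clique Partition Problem. *Proc. IPEC*, 2020.

[10] Fomin, F. V., Golovach, P. A., Lokshtanov, D., Panolan, F., & Saurabh, S. Approximation Schemes for Low-Rank Binary Matrix Approximation Problems. arXiv:1807.07156, 2018.

[11] Frieze, A., & Kannan, R. Quick Approximation to Matrices and Applications. *Combinatorica*, 1999, *19*, 175–220.

[12] Giotis, I., & Guruswami, V. Correlation Clustering with a Fixed Number of Clusters. *Theory of Computing*, 2006, *2*, 249–266.

[13] Grötschel, M., Lovász, L., & Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

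[14] Hansen, P., Jaumard, B., & Meyer, C. Exact Sequential Algorithms for Additive Clustering. *Les Cahiers du GERAD*, G-2000-06, 2000.

[15] Ibarra, O. H., & Kim, C. E. Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems. *Journal of the ACM*, 1975, *22*, 463–468.

[16] Impagliazzo, R., Paturi, R., & Zane, F. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 2001, *63*, 512–530.

[17] Kiers, H. A. L. A Modification of the SINDCLUS Algorithm for Fitting the ADCLUS and INDCLUS Models. *Journal of Classification*, 1997, *14*, 297–310.

[18] Kozlov, M. K., Tarasov, S. P., & Khachiyan, L. G. The Polynomial Solvability of Convex Quadratic Programming. *USSR Computational Mathematics and Mathematical Physics*, 1980, *20*, 223–228.

[19] Kueng, R., & Tropp, J. A. Binary Component Decomposition Part I: The Positive-Semidefinite Case. arXiv:1907.13603, 2019.

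[20] Leighton, F. T. *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.

[21] Mirkin, B. G. Additive Clustering and Qualitative Factor Analysis Methods for Similarity Matrices. *Journal of Classification*, 1987, *4*, 7–31.

[22] Papadimitriou, C. H., & Yannakakis, M. Optimization, Approximation, and Complexity Classes. *Journal of Computer and System Sciences*, 1991, *43*, 425–440.

[23] Polishchuk, A., & Spielman, D. A. Nearly-Linear Size Holographic Proofs. *Proc. STOC*, 1994.

[24] Shepard, R. N., & Arabie, P. Additive Clustering: Representation of Similarities as Combinations of Discrete Overlapping Properties. *Psychological Review*, 1979, *86*, 87–123.

[25] Velingker, A., Vötsch, M., Woodruff, D. P., & Zhou, S. Fast $(1+\varepsilon)$-Approximation Algorithms for Binary Matrix Factorization. arXiv:2306.01869, 2023.

## Appendix

## I Reduction of satisfiability to the window problem

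We prove Proposition 9. The grouping below is of the kind used in [5], and the use of a fixed routing network follows [23].

### I.1 A grouped system of equations

By the usual replacement of a variable with a cycle of equivalent copies, we may assume that each variable occurs in at most three clauses. Introduce a $0-1$ variable $t_l$ for each literal $l$. For each occurrence of $l$ in a clause $D$, introduce $0-1$ variables $s_{Dl}$ and $s'_{Dl}$. The formula is satisfiable if and only if the equations

$$t_l+t_{\bar l}=1,\qquad\sum_{l\in D}s_{Dl}=1,\qquad s_{Dl}+t_{\bar l}+s'_{Dl}=1$$

have a $0-1$ solution. There are $N=O(\nu)$ variables and equations in all. Each equation has at most three variables, and each variable lies in at most four equations.

Color the variables greedily with 9 colors, so that variables of one equation get distinct colors. Cut the color classes into $O(\sqrt N)$ groups of size at most $\lceil\sqrt N\rceil$.

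Two equations *conflict* if they meet a common group. Each has at most $12\lceil\sqrt N\rceil$ conflicts. A second greedy coloring splits the equations into $O(\sqrt N)$ groups without conflicts.

For each equation group $x$ and variable group $y$, there is now at most one occurrence of a variable of $y$ in an equation of $x$. If there is one, we call $x$ and $y$ *incident*. Adding empty groups, we may assume that there are $\mu=O(\sqrt N)$ groups of each kind, where $\mu$ is a power of 2, and that no group has more than $\mu$ members.

### I.2 The windows

The Beneš network with $4\mu$ inputs and $4\mu$ outputs has $O(\mu\log\mu)$ edges. Every injective partial map from inputs to outputs can be realized, in polynomial time, by vertex-disjoint paths of one common even length [20].

Attach a pendant edge, called a *port*, to each of $\mu$ inputs. Attach a path of two edges to each output, and call its last edge an *exit*. A route from a port to an exit then has an odd number of edges. Split the exits into $\mu$ *blocks* of four. A *star* is the set of edges at a vertex of degree at least 2.

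The sets of the window problem are as follows.

- $X$ consists of the edges of one copy of this graph, together with one extra element for each block. Its ports are identified with the equation groups.
- $Y$ consists of the edges of a second copy. Its ports are identified with the variable groups.
- $\mathcal C_X$ consists of the singletons, the stars, and the pairs formed by an exit and the extra element of its block.
- $\mathcal C_Y$ consists of the singletons, the stars and the blocks.

Each of these sets contains at most one port, and $|X|+|Y|=O(\sqrt\nu\log\nu)$.

In each port column $y$, reserve one block for each variable of the group $y$. Route every port $x$ incident with $y$ to its own exit in the block of the variable concerned. The entries of the column on these routes are called *free*, and so are those at the extra elements of the reserved blocks. Require the sum 1 on every star visited by a route, and on every pair whose exit is used.

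In each port row $x$, reserve one block for each equation of the group $x$. Route every port $y$ incident with $x$ to its own exit in the block of the equation concerned. The entries of the row on these routes are free. Require the sum 1 on every visited star and on every reserved block.

An entry at two ports is free, under either description, exactly when the ports are incident. We require all free entries to be binary and all other entries to be zero.

These requirements can be written with windows. List every set twice, and give the first copy the window $\{0,1\}$ everywhere. Give the second copy the window $\{1,2\}$ where the sum 1 is required, $\{-1,0\}$ for a singleton entry that must be zero, and $\{0,1\}$ elsewhere.

No unintended constraint is created. Wherever the sum 1 is not required, the set contains at most one free entry of the row or column in question. In a port row or column, this holds by construction. In any other row or column, free entries occur only at ports, and a set has at most one port.

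Finally, the values along each route alternate between 0 and 1, so the exit carries the value of the port. In a port column, the pairs force all occurrences of a variable to have the same value. In a port row, the blocks enforce the equations. Hence every solution $Z$ gives a solution of the system. Conversely, a solution of the system determines the entries at the ports, and alternation along the routes, with each extra element set to the complement of its variable, extends them to a solution $Z$. ■
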